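\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\Db}{\blacklozenge}
\newcommand{\Bb}{\blacksquare}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oA}{\overline{\mathcal{A}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LE}{LE-$\mathcal{ALC}$}

\title{A Short Proof for Query Answering\\ in Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manoorkar and Wang showed that several kinds of separation queries over \LE\ ABoxes can be decided in polynomial time by adding rules to the tableaux algorithm of this logic. They also showed that the model built by the algorithm is universal for positive relationship, membership and subsumption queries. We give a short, self-contained proof of these results in their setting: no TBox, no $\top$ or $\bot$, and one role of each modal type. The proof rests on one observation, that the expansion rules are valid in every lattice with two pairs of adjoint maps. Applied to concept lattices, it gives completeness and universality. Applied to one such structure on the integers, it gives termination in polynomial time.
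\end{abstract}

\section{Introduction}

Description logics \cite{handbook} are languages for stating facts about individuals and concepts, and one of their central tasks is to find the answers to a query that these facts entail. The logic \LE\ of van der Berg et al.\ \cite{vdB} is a description logic for Formal Concept Analysis \cite{GW}. Its individuals are objects and features, and its concepts range over a concept lattice with modal operators, which need not be distributive. Consistency of its ABoxes is decided by a non-branching tableaux algorithm.

In \cite{MW}, Manoorkar and Wang use this algorithm to answer queries. Their Theorems~2 and~3 state that it remains a sound and complete polynomial-time decision procedure when one adds a rule for an axiom such as $\forall p\,(bIp\Rightarrow dIp)$ or $\forall p\,(bR_\Box p\Rightarrow pR_\Diamond b)$. Their Lemma~1 states that the model it builds is universal. The proofs extend those of \cite{vdB}. Termination uses five pairs of inequalities between modal depths, checked rule by rule, and for Theorem~3 also a seven-part simultaneous induction on ``$\Box$-leading'' and ``$\Diamond$-leading'' concepts. Completeness uses a construction that extends an arbitrary model by new individuals. Universality takes one more induction over the rules.

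In this paper, we prove all three statements, for the same algorithm and the same language, without using any result of \cite{vdB,MW}. We read each term as an inequality, and check once that the rules are valid in every lattice with two adjoint pairs (Lemma~\ref{lem:valid}). No model then has to be extended. The new step is to obtain termination from this same lemma. We put two adjoint pairs on $\mathbb{Z}$ so that the positive terms of the ABox and the added axioms all hold. Every name in the tableau then has its value in a short interval, and only polynomially many names do (Lemma~\ref{lem:term}). This replaces both the depth inequalities and the analysis of leading concepts, and it treats all the added rules together.

Several ingredients are due to others. The model built from a completed tableau is that of \cite{vdB}; it is close to the polarities built from derivable sequents in algebraic proof theory \cite{GJ,GJLPT}. The values of names in a concept lattice are the ``concept companions'' of \cite{MW}. The depth functions of \cite{vdB} are a forerunner of our integer valuation, and numerical interpretations are a standard tool for termination in term rewriting \cite{BN}. For related calculi, see \cite{DM} on fuzzy ABoxes and \cite{DGPPS} on the validity of sequents.

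\emph{Structure of the paper.} Section~\ref{sec:prelim} fixes the logic and the algorithm. Section~\ref{sec:main} states and proves the theorem, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} concludes. In the main text, the creation rule applies to a set of concepts fixed in advance. Appendix~\ref{app} shows that, for the axioms treated in \cite{MW}, it may also be applied to concepts that arise during the expansion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polarity-based semantics}

For $S\subseteq A\times X$, $B\subseteq A$ and $Y\subseteq X$, let
\[
S^{(1)}[B]=\{x\mid aSx\text{ for all }a\in B\},\qquad S^{(0)}[Y]=\{a\mid aSx\text{ for all }x\in Y\}.
\]
We omit braces around singletons. A \emph{formal context} is a triple $(A,X,I)$ with $I\subseteq A\times X$. The sets $B^\uparrow=I^{(1)}[B]$ and $Y^\downarrow=I^{(0)}[Y]$ are called \emph{stable}; an intersection of stable sets is stable. A \emph{formal concept} is a pair $c=(\val c,\descr c)$ whose extension $\val c$ and intension $\descr c$ satisfy $\val c=\descr c^\downarrow$ and $\descr c=\val c^\uparrow$. Ordered by inclusion of extensions, formal concepts form a lattice, in which meets intersect extensions and joins intersect intensions. For $a\in A$ and $x\in X$, put $\gamma(a)=(a^{\uparrow\downarrow},a^\uparrow)$ and $\mu(x)=(x^\downarrow,x^{\downarrow\uparrow})$. Then $\gamma(a)\le c$ iff $a\in\val c$, and $c\le\mu(x)$ iff $x\in\descr c$.

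An \emph{enriched formal context} has two more relations, $R_\Box\subseteq A\times X$ and $R_\Diamond\subseteq X\times A$. We call $I$, $R_\Box$ and $R_\Diamond^{-1}$ the \emph{roles}, so that every role goes from objects to features. The relations must be \emph{$I$-compatible}: for each role $S$, all sets $S^{(1)}[a]$ and $S^{(0)}[x]$ are stable. So for a formal concept $c$ we can define $f_Sc$ and $g_Sc$ by
\[
\descr{f_Sc}=S^{(1)}[\val c],\qquad \val{g_Sc}=S^{(0)}[\descr c].
\]
These maps are adjoint: $f_Sc\le e$ iff $c\le g_Se$, since both say that $\val c\times\descr e\subseteq S$. We name them as follows, and use this notation wherever the four symbols occur:
\[
(f_I,g_I)=(\mathrm{id},\mathrm{id}),\qquad (f_{R_\Box},g_{R_\Box})=(\Db,\Box),\qquad (f_{R_\Diamond^{-1}},g_{R_\Diamond^{-1}})=(\Diamond,\Bb).
\]
The maps $\Box$ and $\Diamond$ are the operators $[R_\Box]$ and $\langle R_\Diamond\rangle$ of \cite{MW}. A stable set contains $a$ iff it contains $a^{\uparrow\downarrow}$, and likewise for features. Hence
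\begin{equation}\label{eq:rows}
\descr{f_S\gamma(a)}=S^{(1)}[a],\qquad \val{g_S\mu(x)}=S^{(0)}[x].
\end{equation}

\subsection{Description logic \LE}

\emph{Concepts} are built from atomic concepts by $\wedge,\vee,\Box,\Diamond$. There are disjoint sets $\mathsf{OBJ}$ and $\mathsf{FEAT}$ of object and feature names. The \emph{positive terms} are $b:C$, $y::C$ and the \emph{relational} terms $bSy$, for an object name $b$, a feature name $y$, a concept $C$ and a role $S$. The term $bR_\Diamond^{-1}y$ is also written $yR_\Diamond b$. An \emph{ABox} $\cA$ is a finite set of positive terms and negations of positive terms. We write $sub(\cA)$ for the set of its concepts and their subconcepts.

An \emph{interpretation} $\cM$ consists of an enriched formal context, elements $b^\cM\in A$ and $y^\cM\in X$ for the names, and formal concepts for the atomic concepts. The lattice operations and $\Box,\Diamond$ then give $C^\cM$ for all $C$. The terms $b:C$, $y::C$ and $bSy$ hold if $b^\cM\in\val{C^\cM}$, $y^\cM\in\descr{C^\cM}$ and $b^\cM Sy^\cM$, respectively. Negation is classical. A set of statements is \emph{consistent} if it has a model.

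\subsection{Tableaux algorithm}

The algorithm of \cite{vdB,MW} uses more names. Each concept $C$ has an object name $a_C$ and a feature name $x_C$. If $b$ is an object name, so are $\Diamond b$ and $\Db b$. If $y$ is a feature name, so are $\Box y$ and $\Bb y$. These names are all distinct, and do not occur in the input, except that we identify
\[
\Diamond a_C=a_{\Diamond C},\qquad \Box x_C=x_{\Box C}.
\]
Fix a finite set $\cC\supseteq sub(\cA)$ of concepts, closed under subconcepts; by default $\cC=sub(\cA)$. The expansion rules are the following, where $S\ne I$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
creation & \multicolumn{2}{l}{add $a_C:C$ and $x_C::C$, for $C\in\cC$}\\
basic & $b:C,\ y::C\ \leadsto\ bIy$ &\\
appending & $bIx_C\ \leadsto\ b:C$ & $a_CIy\ \leadsto\ y::C$\\
lattice & $b:C_1\wedge C_2\ \leadsto\ b:C_1,\ b:C_2$ & $y::C_1\vee C_2\ \leadsto\ y::C_1,\ y::C_2$\\
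inverse & \multicolumn{2}{l}{the converses of the lattice rules, if $C_1\wedge C_2$ (resp.\ $C_1\vee C_2$) is in $\cC$}\\
modal & $b:\Box C,\ y::C\ \leadsto\ bR_\Box y$ & $y::\Diamond C,\ b:C\ \leadsto\ yR_\Diamond b$\\
adjunction & $bSy\ \leadsto\ (f_Sb)Iy,\ bI(g_Sy)$ &\\
$I$-compatibility & $(f_Sb)Iy\ \leadsto\ bSy$ & $bI(g_Sy)\ \leadsto\ bSy$\\
negative & $\neg(b:C)\ \leadsto\ \neg(bIx_C)$ & $\neg(y::C)\ \leadsto\ \neg(a_CIy)$
\end{tabular}
\end{center}
A \emph{run} starts from $\cA$ and applies rules in any order, each step adding a new term. The \emph{completion} $\oA$ is the least set that contains $\cA$ and is closed under the rules. A \emph{clash} is a pair $\beta,\neg\beta$ with $\beta$ relational. The algorithm answers ``inconsistent'' when it finds a clash, and ``consistent'' if it reaches $\oA$ without one.

Everything above is invariant under the \emph{duality} that reverses the order and exchanges objects with features, $\wedge$ with $\vee$, $\Box$ with $\Diamond$, $\Db$ with $\Bb$, and $R_\Box$ with $R_\Diamond$.

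\section{Query answering over \LE\ ABoxes}\label{sec:main}

\subsection{Separation queries}

\begin{definition}
Let $b,d,y,z$ be names occurring in $\cA$, and let $S,T$ be roles such that $T=I$ whenever $S=I$. The \emph{separation axioms} over $\cA$, and their expansion rules, are
\[
\forall p\,(bSp\Rightarrow dTp)\ \text{ with rule }\ bSp\leadsto dTp,\qquad
\forall p\,(pSy\Rightarrow pTz)\ \text{ with rule }\ pSy\leadsto pTz.
\]
In the rules, $p$ ranges over all names of the appropriate sort. A \emph{separation query} is the negation of a separation axiom.
\end{definition}

The rules $SA(b,d)$ and $SX(y,z)$ of \cite[Theorem 2]{MW} are the cases $S=T=I$. The rules of \cite[Theorem 3]{MW} belong to the axioms
\begin{equation}\label{eq:thm3}
\forall p\,(bR_\Box p\Rightarrow pR_\Diamond b)\qquad\text{and}\qquad\forall p\,(yR_\Diamond p\Rightarrow pR_\Box y).
\end{equation}
From now on, runs and completions also use the rules of a set $\Sigma$ of separation axioms.

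\begin{theorem}\label{thm:main}
Let $\cA$ be an ABox, let $\cC$ be as above, and let $\Sigma$ be any set, possibly empty, of separation axioms over $\cA$. Then every run terminates, in time polynomial in the sizes of $\cA$ and $\cC$. Moreover, $\cA\cup\Sigma$ is consistent iff $\oA$ contains no clash.
\end{theorem}

For $\cC=sub(\cA)$, this gives a sound and complete decision procedure that is polynomial in $|\cA|$. We first translate terms into inequalities.

\begin{definition}
Let $L$ be a lattice with maps $\Db,\Box,\Diamond,\Bb$ such that $f_Sc\le e$ iff $c\le g_Se$, for all roles $S$ and all $c,e\in L$. (Such maps are monotone.) A \emph{valuation} $v$ assigns elements of $L$ to the atomic concepts and to $\mathsf{OBJ}\cup\mathsf{FEAT}$. It extends to all concepts and names by commuting with the operations and by $v(a_C)=v(x_C)=v(C)$; this respects the two identifications. We say that $v$ \emph{satisfies} a term or axiom if the corresponding inequality holds:
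\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll@{\qquad\qquad}ll}
$b:C$ & $v(b)\le v(C)$ & $\forall p\,(bSp\Rightarrow dTp)$ & $f_Tv(d)\le f_Sv(b)$\\
$y::C$ & $v(C)\le v(y)$ & $\forall p\,(pSy\Rightarrow pTz)$ & $g_Sv(y)\le g_Tv(z)$\\
$bSy$ & $f_Sv(b)\le v(y)$ &&
\end{tabular}
\end{center}
\end{definition}

An interpretation $\cM$ gives a valuation $v_\cM$ in its concept lattice, with $v_\cM(C)=C^\cM$, $v_\cM(b)=\gamma(b^\cM)$ for $b\in\mathsf{OBJ}$, and $v_\cM(y)=\mu(y^\cM)$ for $y\in\mathsf{FEAT}$. By \eqref{eq:rows}, $\cM$ and $v_\cM$ satisfy the same separation axioms and the same positive terms over $\mathsf{OBJ}\cup\mathsf{FEAT}$.

\begin{lemma}\label{lem:valid}
If a valuation $v$ satisfies $\Sigma$ and the positive terms of $\cA$, then it satisfies all positive terms of $\oA$.
\end{lemma}
\begin{proof}
Each rule with a positive conclusion preserves satisfaction. Creation is reflexivity, and the basic rule is transitivity. In the appending, adjunction and $I$-compatibility rules, premise and conclusion express equivalent inequalities. The lattice and inverse rules are the definitions of meet and join. For the first modal rule, $v(b)\le\Box v(C)\le\Box v(y)$. For the first separation rule, $f_Tv(d)\le f_Sv(b)\le v(p)$. The two remaining rules are dual to these.
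\end{proof}

\paragraph{Termination.}
Let $n$ be the maximum of $1$, $|\cC|$ and the number of names in $\cA$. Call the names of $\cA$, and the names $a_C,x_C$ for $C\in\cC$, the \emph{roots}. There are at most $3n$ of them.

\begin{lemma}\label{lem:term}
Every name in $\oA$ is obtained from a root by applying operators, and there are $O(n^3)$ names in $\oA$. Every run terminates in polynomial time.
\end{lemma}
\begin{proof}
On the chain $\mathbb{Z}$, define
\begin{align*}
\Db k&=\begin{cases}n&\text{if }0\le k<n,\\ k+1&\text{otherwise,}\end{cases}
&\Box k&=\begin{cases}-1&\text{if }0\le k<n,\\ k-1&\text{otherwise,}\end{cases}\\
\Diamond k&=\begin{cases}1&\text{if }-n<k\le0,\\ k+1&\text{otherwise,}\end{cases}
&\Bb k&=\begin{cases}-n&\text{if }-n<k\le0,\\ k-1&\text{otherwise.}\end{cases}
\end{align*}
If $0\le k<n$, then $\Db j\le k$ and $j\le\Box k$ both say that $j<0$. For other $k$, both say that $j<k$. So $(\Db,\Box)$ is an adjoint pair, and so is its mirror image $(\Diamond,\Bb)$. Note that $\Db k,\Diamond k>k$ and $\Box k,\Bb k<k$ for all $k$.

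Let $v$ send atomic concepts to $0$, $\mathsf{OBJ}$ to $-n$, and $\mathsf{FEAT}$ to $n$. Since $|\Box k|,|\Diamond k|\le|k|+1$, the modal depth of $C$ bounds $|v(C)|$. So all concepts in $\cC$, and all roots, have values in $[-n,n]$. For $S\neq I$ we have $f_S(-n)=1-n$ and $g_S(n)=n-1$. Hence $v$ satisfies all positive terms of $\cA$ and all separation axioms. By Lemma~\ref{lem:valid}, it satisfies all positive terms of $\oA$.

\emph{All names in $\oA$ have values in $[-n,n]$.} A name other than a root first appears through an adjunction rule. Indeed, the only other candidate is an $I$-compatibility rule, which passes, say, from $f_Sb$ to $b$. But either $f_Sb$ is a root, and then so is $b$, or by induction it came from an adjunction rule whose premise already contained $b$. Now the premise $bSy$ of an adjunction rule gives
\[
v(b)<v(f_Sb)\le v(y)\qquad\text{and}\qquad v(b)\le v(g_Sy)<v(y).
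\]
So the values of the new names lie between those of the old ones. By induction, all names are built from roots and have values in $[-n,n]$.

\emph{Counting names.} Let $o_k\cdots o_1r$ be an object name in $\oA$, with $r$ a root and $o_i\in\{\Diamond,\Db\}$. The values $t_i=v(o_i\cdots o_1r)$ satisfy
\[
-n\le t_0<t_1<\dots<t_k\le n,
\]
so $k\le2n$. Suppose that $i>1$, $o_i=\Diamond$ and $o_{i+1}=\Db$. From $t_{i-1}>-n$ we get $t_i\ge1$, then $t_{i+1}\ge n$, and so $i+1=k$. Therefore the inner word $o_{k-1}\cdots o_2$ has the form $\Diamond^j\Db^l$. This leaves $O(n^2)$ words for each root. Feature names are dual, so there are $O(n^3)$ names in all.

\emph{Counting terms.} If $a_C$ or $x_C$ is built from a root and $C\notin\cC$, then $C$ begins with a modality. So the lattice rules only decompose members of $\cC$, and each concept $C$ in a term of $\oA$ is in $\cC$ or is the index of a name in $\oA$. Thus $\oA$ has $O(n^6)$ terms, each of polynomial size. Each step adds a term, and each rule has at most two premises, so a run takes polynomial time.
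\end{proof}

\paragraph{Soundness.}
We build an interpretation $\cM$ from $\oA$. Its objects are the object names in $\oA$, each denoting itself, and one extra object, denoted by all other object names. Its features are defined in the same way. A role $S$ consists of the pairs $(b,y)$ with $bSy\in\oA$, so the two extra elements are related to nothing. We write names for the elements that they denote.

By the adjunction and $I$-compatibility rules, for all names $b,y$ and roles $S$,
\[
S^{(1)}[b]=(f_Sb)^\uparrow,\qquad S^{(0)}[y]=(g_Sy)^\downarrow.
\]
These sets are stable, so we have an enriched formal context. By \eqref{eq:rows},
\begin{equation}\label{eq:commute}
\gamma(f_Sb)=f_S\gamma(b),\qquad \mu(g_Sy)=g_S\mu(y).
\end{equation}
For $C\in\cC$, the creation, basic and appending rules give
\begin{equation}\label{eq:classify}
x_C^\downarrow=\{b\mid (b:C)\in\oA\},\qquad a_C^\uparrow=\{y\mid (y::C)\in\oA\}.
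\end{equation}
Thus $a_C\in x_C^\downarrow$ by creation, and $x_C^\downarrow\subseteq a_C^{\uparrow\downarrow}$ by the basic rule. Together these say that $\gamma(a_C)=\mu(x_C)$. We interpret each atomic $C\in\cC$ by this formal concept, and the other atomic concepts arbitrarily.

\begin{lemma}\label{lem:truth}
Let $t$ be a positive term whose names occur in $\oA$ and whose concept, if it has one, is in $\cC$. Then $v_\cM$ satisfies $t$ iff $t\in\oA$.
\end{lemma}
\begin{proof}
We show by induction that $C^\cM=\gamma(a_C)=\mu(x_C)$ for $C\in\cC$. The atomic case is the definition. By \eqref{eq:classify} and the lattice and inverse rules, $x_{C_1\wedge C_2}^\downarrow=x_{C_1}^\downarrow\cap x_{C_2}^\downarrow$, which is the case of $\wedge$. By \eqref{eq:commute}, $\mu(x_{\Box C})=\mu(\Box x_C)=\Box\mu(x_C)$, which is the case of $\Box$. The cases of $\vee$ and $\Diamond$ are dual.

So $v_\cM(b)=\gamma(b)$ and $v_\cM(y)=\mu(y)$ hold for roots, and by \eqref{eq:commute} for all names in $\oA$. The claim now follows from \eqref{eq:rows} for relational terms, and from \eqref{eq:classify} for the others.
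\end{proof}

Suppose that $\oA$ has no clash. The interpretation $\cM$ satisfies $\Sigma$, because $\oA$ is closed under the rules of $\Sigma$. By Lemma~\ref{lem:truth}, it satisfies the positive terms of $\cA$. If $\neg t\in\cA$, then $\neg\beta\in\oA$ for a relational term $\beta$ that expresses the same inequality as $t$: either $t$ itself, or the term given by a negative rule. As $\beta\notin\oA$, Lemma~\ref{lem:truth} shows that $t$ fails in $\cM$. Hence $\cM$ is a model of $\cA\cup\Sigma$.

\paragraph{Completeness.}
Suppose that $\cN$ is a model of $\cA\cup\Sigma$. By Lemma~\ref{lem:valid}, $v_\cN$ satisfies every positive term of $\oA$. If $\neg\beta\in\oA$, then $\beta$ expresses the same inequality as some $t$ with $\neg t\in\cA$, so $v_\cN$ does not satisfy $\beta$. Hence $\oA$ has no clash. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}
The condition on $S$ and $T$ was used only to make the separation axioms true in $\mathbb{Z}$. It cannot be dropped for this algorithm. From $bIy$, the rule $bIp\leadsto bR_\Box p$ and adjunction produce $bI\Box^ky$ for every $k$. This case is also excluded in \cite{MW}.
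\end{remark}

\subsection{Universal model}

\begin{corollary}\label{cor:univ}
Let $\cA\cup\Sigma$ be consistent, and let $t$ be as in Lemma~\ref{lem:truth}. The following are equivalent: (a) $t\in\oA$; (b) $v_\cN$ satisfies $t$ for every model $\cN$ of $\cA\cup\Sigma$; (c) $v_\cM$ satisfies $t$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:valid} gives (a)$\Rightarrow$(b). Since $\cM$ is a model, (b)$\Rightarrow$(c). Lemma~\ref{lem:truth} gives (c)$\Rightarrow$(a).
\end{proof}

The concept companions $con(b)$ and $con(y)$ of \cite{MW} denote $v_\cN(b)$ and $v_\cN(y)$ in $\cN$. So the eight items of \cite[Lemma 1]{MW} are the equivalence of (a) and (b), for $\Sigma=\emptyset$ and the terms
\[
bIy,\quad bR_\Box y,\quad yR_\Diamond b,\quad bIx_C,\quad a_CIy,\quad b:C,\quad y::C,\quad a_{C_1}Ix_{C_2}.
\]
The last of these expresses the subsumption $C_1\sqsubseteq C_2$. Thus, for a consistent ABox, one completion answers all positive relationship, membership and subsumption queries over the names of $\cA$ and the concepts in $\cC$. A separation query is entailed by $\cA$ iff $\cA$ is inconsistent with the corresponding axiom, so Theorem~\ref{thm:main} answers it in polynomial time.

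\section{Example}\label{sec:ex}

Let $\cA=\{b:\Box\Box D\}$ with $D$ atomic, and consider the query $\exists p\,(bR_\Box p\wedge\neg(pR_\Diamond b))$. We add the rule for the first axiom in \eqref{eq:thm3}. After creation, a run derives in turn
\[
bR_\Box x_{\Box D},\qquad x_{\Box D}R_\Diamond b,\qquad (\Diamond b)Ix_{\Box D},\qquad (\Diamond b)R_\Box x_D,\qquad (\Db\Diamond b)Ix_D.
\]
Here $n=3$, and the names $b,\Diamond b,\Db\Diamond b,x_{\Box D},x_D$ have the values $-3,-2,-1,-1,0$. The name $\Db\Diamond b$ shows that $\Db$ can be applied after $\Diamond$; the proof of Lemma~\ref{lem:term} confines this to the two ends of a word. There is no clash, so the query is not entailed. If we add $y::\Box D$ and $\neg(yR_\Diamond b)$ to $\cA$, the run derives $bR_\Box y$ and then $yR_\Diamond b$. This is a clash, so the query is now entailed.

\section{Conclusion and future work}\label{sec:concl}

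Termination, completeness and universality all follow from the validity of the rules in lattices with adjoints, together with the usual model of a completed tableau. The termination argument applies to any further axioms whose inequalities hold under the integer valuation, provided that their rules introduce no new names or concepts. It would be interesting to find other lattices that bound the tableaux for global role inclusions, or for some cyclic TBoxes.

\appendix
\section{Creating names for new concepts}\label{app}

In \cite{vdB,MW}, the creation rule has the side condition ``$C\in\cA$''. The worked example of \cite{MW} applies it to the concepts of the input, as we have done. The termination proof of \cite{vdB} also applies it to concepts that arise during the expansion. In this second reading, $\cC$ is at each step the set of concepts occurring in the current tableau, including subconcepts. We show that the results hold for this reading too, for all the axioms treated in \cite{MW}.

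\begin{proposition}
Suppose that each axiom in $\Sigma$ has $T\in\{S,I\}$ or is of a form in \eqref{eq:thm3}. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:univ} hold in the second reading, with running time polynomial in $|\cA|$.
\end{proposition}
\begin{proof}
Let $W$ be the set of words over $\{\Box,\Diamond\}$, with empty word $\varepsilon$. A \emph{branch word} of a concept lists the modalities on a path from the top of its syntax tree to an atom. Let $P$ consist of $\varepsilon$ and all factors (contiguous subwords) of branch words of concepts in $sub(\cA)$. Then $|P|=O(|\cA|^2)$, and
\[
\cC^*=\{uC\mid u\in P,\ C\in sub(\cA)\}
\]
has polynomial size and is closed under subconcepts. It suffices to show that all concepts in a run belong to $\cC^*$. For then the run is also a run for the fixed set $\cC^*$, and it terminates in polynomial time. Its result is the completion for its final set $\cC$, to which Section~\ref{sec:main} applies.

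We use Lemma~\ref{lem:valid} in the power set of $W$. For $\sigma\in\{\Box,\Diamond\}$, draw $\sigma$-edges $w\to w\sigma$ for all $w$, and a $\sigma$-loop at $\varepsilon$. Let $\Box U$ be the set of words with all $\Box$-successors in $U$, and $\Diamond U$ the set of words with some $\Diamond$-successor in $U$. Their adjoints are $\Db U$, the set of $\Box$-successors of members of $U$, and $\Bb U$, the set of words with all $\Diamond$-predecessors in $U$. Let $v$ send atomic concepts to $P$, $\mathsf{OBJ}$ to $\{\varepsilon\}$, and $\mathsf{FEAT}$ to $W$. For $w\neq\varepsilon$, we have $w\in v(\sigma C)$ iff $w\sigma\in v(C)$. Induction on $C$ gives two facts.
\begin{enumerate}
\item $v(C)\subseteq P$ for every concept $C$. Here we use that $w\notin P$ implies $w\ne\varepsilon$ and $w\sigma\notin P$.
\item If $C\in sub(\cA)$ and $wu\in P$ for all branch words $u$ of $C$, then $w\in v(C)$. In the case $C=\sigma C'$, both $w\sigma$ and $\varepsilon$ satisfy the hypothesis for $C'$.
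\end{enumerate}
By the second fact, $\varepsilon\in v(C)$ for $C\in sub(\cA)$, so $v$ satisfies the positive terms of $\cA$. It satisfies $\Sigma$ because $\Diamond\{\varepsilon\}=\{\varepsilon\}\subseteq\Db\{\varepsilon\}$ and $\Box W=\Bb W=W$.

We claim that $\varepsilon$ lies in the value of every concept in the run. By the loops, $\varepsilon\in\Box U$ implies $\varepsilon\in U$, which implies $\varepsilon\in\Diamond U\cap\Db U$. So if the claim holds up to some step, then $\varepsilon\in v(b)$ for all object names $b$ up to that step, since they are built from roots. A new concept can enter only by an appending rule, from a premise $(\Diamond^ka_F)Iy$ or $bI(\Box^kx_F)$, where $k\ge1$ and $F$ already occurs. In the first case $\varepsilon\in v(\Diamond^jF)$ for all $j$. In the second case $\varepsilon\in v(b)\subseteq v(\Box^kF)$ by Lemma~\ref{lem:valid}, so $\varepsilon\in v(\Box^jF)$ for all $j\le k$. This proves the claim.

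It also shows that every concept in the run has the form $uC$ with $u\in W$ and $C\in sub(\cA)$. If $u$ begins with $\Box$, follow the edges from $\varepsilon$ to $u$: from $\varepsilon\in v(uC)$ we get $u\in v(C)\subseteq P$. If $u$ begins with $\Diamond$, apply the same argument to the dual run; the hypothesis on $\Sigma$ is self-dual. In all cases $uC\in\cC^*$.
\end{proof}

\end{document}
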